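\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\DeclareMathOperator{\slope}{slope}

\title{Ranking Signatures are Unforgeable\\ Because Five Tokens Can Compare Two Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The token rankings that a language model can output are known to form an unforgeable signature:
fitting an unembedding matrix to them is \ER-hard, even in hidden dimension two and even when
every ranking is supplied. The existing proof imports the hardness of realizing simple allowable
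sequences, which in turn rests on the machinery of Mn\"ev's universality theorem. We give a short,
elementary proof that starts from strict polynomial inequalities. Ratios of distances between
points on a line already carry out arithmetic, and a single gadget of five tokens compares two
such ratios. Every constraint we impose is a strict inequality, so we never have to replace exact
incidences by configurations in general position. The hardness of simple allowable sequences
comes out as a consequence.
\end{abstract}

\section{Introduction}

\citet{finlayson2026} recently proposed identifying a language model by the orders in which it can
rank its vocabulary. Their main result, Theorem~2, says that this signature resists forgery: it is
\ER-hard to find a $v\times d$ matrix that produces a given set of rankings. Here \ER{} is the class
of problems that reduce in polynomial time to the existential theory of the reals.

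Their proof is brief because it observes that a known hard problem is a special case. The reason
for the hardness lies in the theorem of \citet{hoffmann2018} that they cite, whose proof has three
layers. Shor's normal form rewrites a polynomial system so that the order of all its variables is
known in advance. Von Staudt's constructions encode addition and multiplication as exact
incidences of points and lines. Finally, a recursive procedure removes those incidences by
replacing points with carefully shaped quadrilaterals.

We give a proof that needs none of these layers. We store a number as the ratio of the two
distances between three points on a line. Four points on a line then compute $(1+x)y$ from $x$
and $y$, and reading three points backwards computes $1/x$. These two operations generate addition
and multiplication (Section~\ref{sec:ratios}). Ratios survive translation, so the groups of points
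can be laid side by side, and their order is known whatever numbers they store. The only thing left
for the rankings to enforce is that one ratio is smaller than another, which takes five tokens and
two lines of algebra (Section~\ref{sec:gadget}). Section~\ref{sec:main} puts the gadgets together.

The result has the full strength of the original: it holds for $d=2$, with the whole signature
given as input. Its only outside ingredient is the standard fact that solving strict polynomial
inequalities is \ER-hard. Appendix~\ref{app:dim} extends the hardness of fitting rankings to every
fixed $d\ge2$.

\section{Related Work}

The closest work is \citet[Theorem~6]{hoffmann2018}, who show that realizability of simple
allowable sequences is \ER-complete by adapting the arguments of \citet{mnev1988} and
\citet{shor1991}. We keep two of their ideas: numbers are stored in the directions onto which the
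points are projected, and gadgets are placed at widely separated scales so that their interaction
is predictable. They also prove a universality theorem for realization spaces, which we do not
recover. Before \citet{finlayson2026}, \citet[Theorem~4]{lienkaemper2023} used allowable sequences
to prove the hardness of the two-dimensional fitting problem, under the name \emph{monotone rank
two}. \citet{peters2016} proves an analogous result for rankings by Euclidean distance, again
relying on Mn\"ev's theorem.

Our side-by-side layout descends from the proof of Mn\"ev's theorem by \citet{richter1995},
presented also by \citet{matousek2014}, in which each variable receives its own projective scale.
Those proofs use incidence gadgets for the arithmetic and remove the incidences afterwards. Here
the arithmetic needs no gadget, and we propagate lower and upper bounds, as in interval
arithmetic, in place of exact values. Our comparison gadget is a one-sided form of the classical
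intercept theorem. Inequalities between directions that are forced by a line arrangement are
studied in general by \citet{carroll2007}.

\section{Comparing ratios is enough to do arithmetic}
\label{sec:ratios}

We begin by turning polynomial inequalities into a problem about points on a line. A \emph{strict
system} is a list $F_1>0,\dots,F_m>0$ of polynomial inequalities in real variables, with integer
coefficients written in binary and powers written as repeated products.

\begin{fact}[{\citealp{schaefer2017}; see also \citealp[Proposition~3.5]{matousek2014}}]
Deciding whether a strict system has a solution is \ER-hard.
\end{fact}

\begin{definition}[Ratio system]
Divide the \emph{marks} $1,\dots,n$ into consecutive \emph{blocks}. A \emph{triple} $T=(a,b,c)$
consists of three marks of one block with $a<b<c$ or $a>b>c$. Given real \emph{times}
$t_1<\dots<t_n$, its ratio is
\[
  \sigma(T)=\frac{t_b-t_a}{t_c-t_b}>0 .
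\]
A \emph{ratio system} is a list of comparisons $\sigma(T)<\sigma(T')$, each between triples of two
different blocks. A solution is a choice of times that satisfies them all.
\end{definition}

Translating or rescaling a block preserves its ratios, so the shapes of the blocks can be chosen
independently. Reversing a triple inverts its ratio. For an example, take a block of four marks
with consecutive gaps $\alpha,\beta,\gamma$. Its triples $X=(1,2,3)$, $Y=(2,3,4)$ and $Z=(1,3,4)$
have ratios $\alpha/\beta$, $\beta/\gamma$ and $(\alpha+\beta)/\gamma$. The first two can be any
positive numbers, and
\begin{equation}
  \sigma(Z)=\sigma(X)\circ\sigma(Y),\qquad\text{where } x\circ y=(1+x)\,y .
  \label{eq:block}
\end{equation}

\begin{lemma}
\label{lem:ratios}
A strict system can be converted in polynomial time into a ratio system that has a solution if and
only if the strict system does.
\end{lemma}

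\begin{proof}
Write every variable as a difference of two positive variables, and every constant as a difference
of two positive integers. Carry such differences through sums and products, using
$(p-q)(p'-q')=(pp'+qq')-(pq'+qp')$. Each inequality becomes $q_i<p_i$, where both sides are
computed from the positive variables and $1$ by a polynomial-size circuit of additions and
multiplications. Add $1$ to both sides. Now the identities
\[
  xy=x\circ(x^{-1}\circ y^{-1})^{-1},\qquad x+y=(xy^{-1})\circ y,\qquad 1=xx^{-1}
\]
give a circuit with positive values, whose only gates are $\circ$ and inversion, and in which
every $p_i$ and $q_i$ is a $\circ$-gate.

We assign to each node $z$ two triples $z^-$ and $z^+$, meant to bound its value.
\begin{itemize}
\item If $z$ is a variable, create a block of three marks and let $z^-=z^+$ be its increasing
  triple.
\item If $z=x^{-1}$, let $z^-$ be the reverse of $x^+$, and $z^+$ the reverse of $x^-$.
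\item If $z=x\circ y$, create two blocks of four marks, with triples $X^-,Y^-,z^-$ and
  $X^+,Y^+,z^+$ in the roles of $X,Y,Z$ in \eqref{eq:block}. Require
  \[
    \sigma(X^-)<\sigma(x^-),\quad \sigma(Y^-)<\sigma(y^-),\quad
    \sigma(x^+)<\sigma(X^+),\quad \sigma(y^+)<\sigma(Y^+).
  \]
\end{itemize}
Finally, require $\sigma(q_i^+)<\sigma(p_i^-)$ for every $i$. Each comparison joins two different
blocks.

Given a solution of the ratio system, set each variable to the ratio of its triple. Since $\circ$
is increasing in both arguments and inversion is decreasing, induction gives
$\sigma(z^-)\le z\le\sigma(z^+)$ at every node. Hence $q_i<p_i$.

Conversely, suppose all $q_i<p_i$ hold, and let $\eta>1$. Give each variable's triple its value as
ratio, and shape the other blocks in circuit order so that $\sigma(X^\pm)=\eta^{\pm1}\sigma(x^\pm)$
and $\sigma(Y^\pm)=\eta^{\pm1}\sigma(y^\pm)$. The comparisons at the gates hold. As $\eta\to1$,
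each $\sigma(z^\pm)$ tends to $z$, so the final comparisons hold for $\eta$ close to $1$.
\end{proof}

It will help to split each comparison $\sigma(T)<\sigma(T')$ in two. Append a new block of three
marks, with increasing triple $U$, and require $\sigma(T)<\sigma(U)<\sigma(T')$. This preserves
solvability. We call each half a \emph{test}, and write $(T,U,s)$ for the test that
$\sigma(U)-\sigma(T)$ has sign $s\in\{+1,-1\}$. By construction:
\begin{quote}
$(\dagger)$ In every test, $U$ is a whole block and comes after $T$. Each $U$ occurs in just two
tests, which have opposite signs and take their triples $T$ from different blocks.
\end{quote}

\section{Five tokens can compare two ratios}
\label{sec:gadget}

We next express a test in terms of rankings. A \emph{ranking} is an ordering of the $v$ tokens. It
is \emph{feasible} for $W\in\R^{v\times d}$ if it lists the entries of $Wh$ in strictly increasing
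order for some hidden state $h\in\R^d$. The \emph{signature} of $W$ is its set of feasible
rankings.

For $d=2$, draw the token with row $(w_1,w_2)$ as the line $t\mapsto w_1+w_2t$. The hidden state
$(1,t)$ ranks the lines by their height at time $t$, the state $(0,1)$ ranks them by slope, and
negating a state reverses its ranking. So the hypotheses of the next lemma are all statements
about rankings.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[font=\small]
  \foreach \y/\n in {0/L,0.5/M,1.5/H} \draw (0,\y) node[left] {$\n$} -- (9.7,\y);
  \draw[thick] (0.4,-0.3) -- (4.6,1.8) node[right] {$P$};
  \draw[thick] (6.7,-0.3) -- (8.8,1.8) node[right] {$Q$};
  \foreach \x/\y/\n in {1/0/a,2/0.5/b,4/1.5/c,7/0/a',8/1/b',8.5/1.5/c'} {
    \draw[dotted] (\x,\y) -- (\x,-0.45);
    \fill (\x,\y) circle (1.3pt);
    \node[anchor=base] at (\x,-0.8) {$\n$};
  }
\end{tikzpicture}
\caption{The gadget before a small perturbation. Three parallel lines cut $P$ and $Q$ in the same
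ratio, so $Q$ is above $M$ at $b'$ exactly when $\sigma(a,b,c)<\sigma(a',b',c')$.}
\label{fig:gadget}
\end{figure}

\begin{lemma}
\label{lem:gadget}
Fix times $t_1<\dots<t_n$ and a test $(T,U,s)$ with $T=(a,b,c)$ and $U=(a',b',c')$. Let $L,M,H,P,Q$
be lines such that $L<M<H$ at every mark, and such that the eight numbers
\begin{equation}
\begin{array}{llll}
  (P-L)(t_a), & (M-P)(t_b), & (P-H)(t_c), & \slope(M-L),\\[2pt]
  (L-Q)(t_{a'}), & (Q-M)(t_{b'}), & (H-Q)(t_{c'}), & \slope(M-H)
\end{array}
\label{eq:signs}
\end{equation}
all have sign $s$. Then the times satisfy the test.
\end{lemma}

\begin{proof}
Put $u=\sigma(T)/(1+\sigma(T))\in(0,1)$, so that $t_b=(1-u)t_a+ut_c$, and define $u'$ from $U$ in
the same way. We must show that $u'-u$ has sign $s$. Subtracting $M$ from all five lines, we may
assume $M=0$. If $s=+1$, then $L$ and $H$ are decreasing. As $U$ comes after $T$,
\begin{align*}
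  0&>P(t_b)>(1-u)L(t_a)+uH(t_c),\\
  0&<Q(t_{b'})<(1-u')L(t_{a'})+u'H(t_{c'})<(1-u')L(t_a)+u'H(t_c).
\end{align*}
Thus $(u'-u)\bigl(H(t_c)-L(t_a)\bigr)>0$. If $s=-1$, all these inequalities reverse. In both cases
$H(t_c)>0>L(t_a)$, so $u'-u$ has sign $s$.
\end{proof}

\section{Even a complete signature is hard to forge}
\label{sec:main}

We now give every test its own five tokens and write down an entire signature for them. In two
dimensions this amounts to saying in which order the lines cross.

\begin{definition}[Simple allowable sequence; \citealp{goodman1980}]
Let $N=\binom v2$. Rankings $r_0,\dots,r_N$ form a \emph{simple allowable sequence} if each step
exchanges two neighboring tokens, and every pair of tokens is exchanged once.
\end{definition}

\begin{theorem}
\label{thm:main}
It is \ER-hard to decide whether some $v\times d$ matrix makes a given set of rankings feasible,
even for $d=2$. More precisely, from a strict system one can compute in polynomial time a simple
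allowable sequence $r_0,\dots,r_N$ with the following properties.
\begin{enumerate}
\item[(a)] If the system has a solution, then the $r_i$ and their reversals are exactly the
  signature of some $v\times2$ matrix.
\item[(b)] If all the $r_i$ are feasible for some $v\times2$ matrix, then the system has a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
By Section~\ref{sec:ratios}, we may start from a list of tests satisfying $(\dagger)$. Each test
gets a \emph{gadget} of five new tokens $L,M,H,P,Q$. We write $PQ$ for the crossing of $P$ and $Q$,
and likewise for other pairs. A \emph{schedule} is an initial ranking together with an ordered list
of all marks and all crossings.

In Steps 1--3 we assume that the tests have a solution $\bar t_1<\dots<\bar t_n$ and draw the
tokens as lines. The schedule of the drawing, read from left to right, will be given by three rules
that do not mention the solution. The reduction will simply follow those rules.

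\paragraph{Step 1: place the blocks.}
Number the blocks $1,2,\dots$ and put $t_i=k+\varepsilon^k\bar t_i$ for each mark $i$ of block $k$.
For small $\varepsilon>0$ this is again a solution. Consider a test with $T=(a,b,c)$ in block $k$
and $U=(a',b',c')$ in block $l>k$. Define $u,u'$ as in Lemma~\ref{lem:gadget}, and let
\[
  L_0=0,\qquad M_0=u,\qquad H_0=1,\qquad
  P_0(t)=\frac{t-t_a}{t_c-t_a},\qquad Q_0(t)=\frac{t-t_{a'}}{t_{c'}-t_{a'}},
\]
as in Figure~\ref{fig:gadget}. For small $\varepsilon$, the line $Q_0$ has the greatest slope. It
takes the values $0,u',1$ at $a',b',c'$, and $u'-u$ has sign $s$, which locates its crossing with
$M_0$. With $\kappa=(\bar t_{c'}-\bar t_{a'})/(\bar t_c-\bar t_a)$, it crosses $P_0$ at time
\[
  t_{a'}+\frac{\kappa\varepsilon^{l-k}}{1-\kappa\varepsilon^{l-k}}\,(t_{a'}-t_a)
  \;=\;l+\bigl(\kappa(l-k)+o(1)\bigr)\varepsilon^{l-k}.
\]
This tends to $l$, but more slowly than the marks of block $l$ do, and $\kappa>0$ exactly when
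$a<c$. Fix $\varepsilon$ small enough for all tests. By $(\dagger)$, these crossings then occur at
distinct times, in the following order.

\begin{quote}
\textbf{Rule 1.} List the marks in order. For each test, put $QM$ between $a'$ and $b'$ if $s=+1$,
and between $b'$ and $c'$ if $s=-1$. Attach $PQ$ to the right end of block $l$ if $a<c$, and to its
left end if $a>c$. If two crossings are attached to the same end, the one with smaller $k$ is
nearer the block.
\end{quote}

\paragraph{Step 2: perturb each gadget.}
For a small $\delta>0$, let
\[
  L=0,\qquad M=u+s(2\delta+\delta^2t),\qquad H=1+\delta^3t,\qquad
  P=P_0+s\delta,\qquad Q=Q_0-s\delta .
\]
Then $L<M<H$ at every mark. In \eqref{eq:signs}, the number $(Q-M)(t_{b'})$ is $u'-u+O(\delta)$, the
two slopes are $s\delta^2+O(\delta^3)$, and the other five numbers are $s\delta+O(\delta^2)$. So all
eight have sign $s$.

The \emph{slope order} of the gadget, from least to greatest, is also known. It is $L,H,M$ if
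$s=+1$ and $M,L,H$ if $s=-1$, with $P$ after these three if $a<c$ and before them if $a>c$, and
with $Q$ last.

As $\delta\to0$, the ten crossings behave as follows.
\begin{itemize}
\item $QM$ and $PQ$ tend to the times found in Step 1.
\item $PL,PM,PH,QL,QH$ tend to $t_a,t_b,t_c,t_{a'},t_{c'}$, and differ from these limits because
  the numbers \eqref{eq:signs} are nonzero.
\item $LH$ occurs at $-\delta^{-3}$, $LM$ at $(-su+o(1))\delta^{-2}$, and $MH$ at
  $(s(1-u)+o(1))\delta^{-2}$.
\end{itemize}
Surround the marks and the crossing times of Step 1 by disjoint bounded open intervals. Choose
$\delta$ for one gadget after another, so small that its seven convergent crossings lie in their
intervals, the five that tend to marks are nearer to them than any crossing of an earlier gadget,
and the last three lie beyond all intervals and all earlier crossings. Two lines are in slope order
exactly when they have already crossed, so we obtain the second rule.

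\begin{quote}
\textbf{Rule 2.} For each gadget in turn, insert $PL,PM,PH,QL,QH$ immediately next to
$a,b,c,a',c'$, respectively. A crossing goes before its mark if the order that \eqref{eq:signs}
demands of its two tokens at that mark is their slope order, and after the mark otherwise. If
$s=+1$, put $LH,LM$ at the start of the list, in this order, and $MH$ at the end. If $s=-1$, do the
same with $LM$ and $MH$ exchanged.
\end{quote}

\paragraph{Step 3: stack the gadgets.}
Replacing each line $G$ of a gadget by $B+\lambda G$, for a line $B$ and a number $\lambda>0$,
changes neither its crossing times nor its rankings. We use this freedom to add the gadgets to the
drawing one at a time. Let $\tau$ be a time before all marks, all crossings within gadgets, and all
crossings drawn so far. Take $B$ with greater slope than all the old lines, and above them at time
$\tau$. Then $B$ crosses them before $\tau$, one by one, from bottom to top. For small $\lambda$,
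the new gadget is a thin bundle along $B$ in this region, and each old line passes through the
whole bundle before the next one enters it.

\begin{quote}
\textbf{Rule 3.} The initial ranking has the first gadget on top, the second below it, and so on,
each in reverse slope order. For $e=2,3,\dots$, prepend the crossings of gadget $e$ with the earlier
gadgets: take the earlier tokens from bottom to top, and let each cross the five tokens of gadget
$e$ from top to bottom, both as in the initial ranking.
\end{quote}

\paragraph{The reduction, and proof of (a).}
Given any list of tests satisfying $(\dagger)$, solvable or not, build the schedule by Rules 1--3.
Let $r_i$ be the ranking obtained from the initial one by exchanging the pairs of the first $i$
crossings. This takes polynomial time, and every pair is exchanged once.

The exchanges of Rule 3 are between neighbors, and they leave each gadget contiguous and in its
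initial order. Rules 1 and 2 order the marks and the ten crossings of a gadget without regard to
the other gadgets. A single test is always solvable, since its triples lie in different blocks, so
Steps 1 and 2 applied to that test alone draw its part of the schedule. Hence the remaining
exchanges are also between neighbors, and $r_0,\dots,r_N$ is a simple allowable sequence. The same
one-gadget drawings show:
\begin{quote}
$(\ddagger)$ Every gadget meets the hypotheses of Lemma~\ref{lem:gadget}, if heights at a mark are
compared by the ranking in force at that mark, and slopes are compared by $r_N$.
\end{quote}
If the tests have a common solution, Steps 1--3 draw the whole schedule with lines of distinct
slopes. The signature of the corresponding matrix consists of the $r_i$ and their reversals.

\paragraph{Proof of (b).}
Suppose that $h_i\in\R^2$ produces $r_i$ under $W$. The pair exchanged first has the same order in
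all of $r_1,\dots,r_N$, so $h_1,\dots,h_N$ lie in an open half-plane. For $1\le i<N$, the pair
exchanged between $r_i$ and $r_{i+1}$ gives a line through the origin that strictly separates
$h_1,\dots,h_i$ from $h_{i+1},\dots,h_N$. These vectors are therefore in strict angular order.
Taking $h_1,h_N$ as a basis and rescaling by positive factors, we may assume that $h_N=(0,1)$, and
that $h_i=(1,\theta_i)$ with $\theta_1<\dots<\theta_{N-1}$.

View the tokens as lines in these coordinates. Their slopes are ordered by $r_N$, and for $1\le i<N$
their heights are ordered by $r_i$ throughout a neighborhood of $\theta_i$. By Rule 2, every mark
comes after the first crossing and before the last. So we can choose times $t_1<\dots<t_n$ in these
neighborhoods such that at time $t_j$ the lines show the ranking in force at mark $j$. By
$(\ddagger)$ and Lemma~\ref{lem:gadget}, these times satisfy every test. By Lemma~\ref{lem:ratios},
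the strict system has a solution.
\end{proof}

A forger that returns a suitable matrix, or reports that none exists, therefore decides an \ER-hard
problem.\footnote{It makes no difference if the forger is only guaranteed to succeed in polynomial
time on genuine signatures: stop it at its time bound and check its output by linear programming.}
By (a), this is so even when the forger is handed the complete signature. By (b), it is so even
when the forged matrix may produce additional rankings. The theorem also shows that realizability
of simple allowable sequences is \ER-hard.

\section{Conclusion}

The unforgeability of ranking signatures comes down to two elementary facts. The ratios among four
points on a line generate arithmetic, and three nearly parallel lines carry a bound on a ratio from
one place to another. Like the original result, ours concerns worst-case inputs. The matrices we
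construct have entries of very different magnitudes, and our argument says nothing about the
difficulty of forging the signature of a random or trained matrix.

\appendix

\section{Fitting rankings is hard in every fixed dimension above one}
\label{app:dim}

This extension is not needed for Theorem~\ref{thm:main}. For $d>2$, the sets of rankings it
produces are not claimed to be complete signatures.

\begin{corollary}
For every fixed $d\ge2$, it is \ER-hard to decide whether some $v\times d$ matrix makes a given set
of rankings feasible.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to reduce dimension $d$ to dimension $d+1$. Given a nonempty
set of rankings, add a token $0$, and replace each ranking by the two rankings that insert $0$
immediately before and immediately after token $1$.

If rows $w_1,\dots,w_v\in\R^d$ fit the old set, then the rows $(w_i,0)$, with $(w_1,1)$ for token
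$0$, fit the new one: replace each hidden state $h$ by $(h,\pm\eta)$ for a small $\eta>0$.

Conversely, suppose rows $w_0,\dots,w_v\in\R^{d+1}$ fit the new set. Then $w_0\ne w_1$. For each old
ranking $r$, the segment between hidden states for its two replacements contains a point orthogonal
to $w_0-w_1$. By convexity, that point ranks the old tokens as $r$. So restricting
$w_1,\dots,w_v$, as linear functions, to the $d$-dimensional space $(w_0-w_1)^\perp$ fits the old
set.
\end{proof}

\end{document}
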